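# QSID in Closed Loop: How Fast Can a Multi-Input Plant Be Identified from Dither-Quantized Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model fitted by least squares to dither-quantized data retains an error set by the quantization resolution. This letter asks how fast the error can vanish when the quantizer stays fixed and the identifier chooses the inputs by feedback. The plant is noise-free, with $n$ states, poles $\lambda_j$ and $2\le m\le n$ exactly applied inputs. Its signals must stay bounded, and the dither is known one step ahead. At every word length, an error $O(2^{-\alpha t})$ with $\alpha>0$ on an open set of plants requires
$$n(n+m)\alpha+\sum_j(\alpha+\log_2|\lambda_j|)_+\le m .$$
For generic plants with no pole outside the unit circle and $m(n+m)\le n(n+1)$, every exponent satisfying the strict inequality is attained locally at a finite word length. Each input is then worth one bit per step. Unstable poles obey a different law. Near a generic plant with a single unstable pole $\lambda$, exponential identification is possible at some word length if and only if $|\lambda|<m+1$, although $m$ bits would allow $|\lambda|<2^m$. Above this threshold, the error is $o(1/t)$ only on a null set.

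## I. Introduction

A predictive controller for an unknown plant depends on a learned model, and in networked and embedded applications that model is learned from quantized signals. Ataei, Maity and Goswami [1] analyzed this chain under the name QSID-MPC. They fit a noise-free linear plant to dither-quantized snapshots of resolution $\epsilon$ by least squares. The model error is $O(\epsilon)$ for finite data and $O(\epsilon^2)$ in the large-data limit. It falls exponentially with the word length, but it does not vanish as data accumulate.

Their experiments use random inputs. However, the receiver of a subtractively dithered quantizer must reproduce the dither, so it can know where the next thresholds will lie. If it also drives the plant, it can push the state onto them and perform a bisection. We ask how many binary digits of the model can be gained per step in this way when the plant has several inputs, as both examples of [1] do.

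With $m$ inputs, $m$ coordinates can be placed on thresholds at once. The difficulty is that $m$ simultaneous comparisons need not be worth $m$ bits. If they all probe the same unknown number, they have only $m+1$ outcomes.

Using feedback to extract information through a fixed quantizer goes back to Delchamps [2], who estimated the state of a known plant; see [3] for a recent one-bit version. For finite impulse response models, adaptive inputs reduce identification to searches for scalar gains [4], [5]. Li and Yang [6] stabilize unknown plants from quantized data, but they adjust the quantizer online. Under bounded random process noise, the optimal identification error is of order $1/t$ [7]. The sum over the poles in our formula is the data rate of Nair and Evans [8] for exponential stabilization with a freely designed encoder. None of these works determines the identification exponent of a multi-input state-space model seen through a fixed quantizer.

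This letter makes three contributions.

(i) We prove that no bounded experiment beats the exponent corresponding to $m$ bits per step, except on a null set.

(ii) We approach this exponent, locally and for long words, on the class of generic plants specified in Corollary 1. The class includes both examples of [1]. The experiment follows a trajectory along which the $n(n+m)$ parameters split into $n$ groups, one for each state coordinate.

(iii) We show that $k$ unstable poles whose product exceeds $\sum_{j\le k}\binom mj$ in modulus rule out an $o(1/t)$ error almost everywhere. For generic plants with one unstable pole, this gives the exact threshold $m+1$.

Section II states the problem. Section III constructs the experiments, and Section IV proves the limits. Section V combines them and draws the consequence for MPC. Section VI evaluates two examples, and Section VII concludes.

*Notations:* Logarithms are binary, and $a_+=\max\{a,0\}$. Norms are Euclidean or Frobenius. A superscript $i$ on a vector denotes a coordinate, and $e_i$ is a standard basis vector. The constant $C$ may change from line to line. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are listed with multiplicity, by decreasing modulus. We write
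$$\phi_M(\alpha)=\sum_j\big(\alpha+\log|\lambda_j(M)|\big)_+,\qquad \Lambda(M)=\prod_j\max\{1,\sigma_j(M)\},\qquad f_k(a)=\sum_{j=0}^k\binom aj .$$
The theorems of Weyl and Yamamoto [9, Sec. 3.3] give $\Lambda(M)\ge2^{\phi_M(0)}$ and $\sigma_j(M^L)^{1/L}\to|\lambda_j(M)|$ as $L\to\infty$.

## II. Problem Statement

The plant is
$$x_{t+1}=Ax_t+Bu_t=Gz_t,\qquad G=[A,B],\quad z_t=(x_t,u_t),\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $2\le m\le n$. Both $G$ and $x_0$ are unknown. Put $\ell=n+m$ and $d=n\ell$.

Each state coordinate passes through a uniform quantizer $\mathcal Q$ of resolution $\epsilon$, giving $\tilde x^i_t=\mathcal Q(x^i_t+w^i_t)-w^i_t$. The dither values $w^i_t$ are independent and uniform on $[-\epsilon/2,\epsilon/2]$. Given the dither, observing $\tilde x_t^i$ amounts to observing
$$q^i_t=\lfloor (x^i_t+w^i_t)/\epsilon\rfloor .$$
We call the pair $(t,i)$ a *reading*. Its *thresholds* are the points of $\epsilon\mathbb Z-w_t^i$, and its *margin* is the distance from $x^i_t$ to the nearest one. The *record* up to time $t$ is $(q_0,\dots,q_t)$.

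An *experiment* is a family of Borel rules that compute $u_t$ and an estimate $\hat G_t$ from the record up to time $t$ and the dither sequence. The inputs are applied exactly. The identifier computes them itself, so a quantized copy of them would add nothing.

A triple $(x_0,G,w)$ determines a *run*. The run is *$X$-bounded up to $t$* if $\|z_s\|\le X$ for $s\le t$, and *$X$-bounded* if this holds for all $t$. Such a run needs only $\log(X/\epsilon)+O(1)$ bits per reading.

**Definition 1.** An exponent $\alpha>0$ is *attainable* at $G_*$ if there are $\epsilon,X,C>0$, a neighborhood $U$ of $G_*$ and an experiment with the following property. For every $G\in U$, every $\|x_0\|\le1$ and every dither sequence, the run is $X$-bounded and
$$\|\hat G_t-G\|\le C2^{-\alpha t}\quad\text{for all }t .$$
The *identification capacity* $\mathcal C(G_*)$ is the supremum of the attainable exponents, or $0$ if there are none.

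The function
$$\Phi_A(\alpha)=d\alpha+\phi_A(\alpha)\tag{2}$$
is continuous in $(A,\alpha)$ and strictly increasing in $\alpha$. Let $\alpha^\star(A)$ be the positive root of $\Phi_A(\alpha)=m$ if $\phi_A(0)<m$, and $0$ otherwise. It is continuous in $A$.

Each result below specifies which of the following assumptions it uses.

**Assumption 1.** The pair $(A,B)$ is controllable, and every $m\times m$ minor of $B$ is nonzero.

**Assumption 2.** The pair $(A,e_1^\top)$ is observable, and no ratio of two distinct nonzero eigenvalues of $A$ is a root of unity.

**Assumption 3.** For any $n$ distinct pairs $(t,i)$ with $t\ge0$, the rows $e_i^\top A^t$ are linearly independent.

*Remark 1.* All three assumptions hold for almost every $G$. For the ratio condition, note that almost every $A$ has simple eigenvalues in all its positive powers. For Assumption 3, take $A=V\operatorname{diag}(\lambda_j)V^{-1}$. The determinant of the $n$ rows is $\det[V_{i_rj}\lambda_j^{t_r}]_{r,j}/\det V$, and the expansion of the numerator consists of distinct monomials. Each of these countably many determinants is therefore a nonzero polynomial in $A$.

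## III. Identification by Threshold Steering

### A. Reduction to a Linear Search

A *loop* of $G_*=[A_*,B_*]$ is a trajectory $z^\circ_t=(x_t^\circ,u_t^\circ)$, $0\le t<N$, with $x^\circ_N=x^\circ_0$.

A *search* along the loop, with tolerance $\tau>0$, is a strategy for the following problem. An unknown pair $(\xi_0,\Delta)\in\mathbb R^n\times\mathbb R^{n\times \ell}$ of norm at most $1$ generates
$$\xi_{t+1}=A_*\xi_t+\Delta z^\circ_t.\tag{3}$$
At each time $t=1,\dots,N$, the searcher uses the earlier answers to select at most $m$ distinct coordinates $i$ and a level $\mu^i$ for each. For each coordinate it is told one of the statements $\xi^i_t\ge\mu^i-\tau$ and $\xi^i_t\le\mu^i+\tau$, and the statement is true. It finally estimates $(\xi_N,\Delta)$. The *error* of the search is the worst-case error of this estimate.

Algorithm 1 runs a search on the real plant. In it, $F$ is a fixed gain that makes $A_*+B_*F$ Schur stable.

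> **Algorithm 1: One epoch of threshold steering**
>
> **Input:** an estimate $(\bar x_0,\bar G)$ of the current state and of $G$, with error at most $\delta$.
>
> **Output:** a refined estimate, $N$ steps later.
>
> For $t=0,\dots,N-1$:
>
> 1. Obtain from the search the coordinates $i$ and levels $\mu^i$ for time $t+1$.
> 2. Set $u_t=u_t^\circ+F(\tilde x_t-x_t^\circ)+v_t$ and $\bar x_{t+1}=\bar A\bar x_t+\bar Bu_t$. Here $v_t$ is a vector of least norm that makes $\bar x^i_{t+1}+\delta\mu^i$ a threshold of reading $(t+1,i)$ for each selected $i$.
> 3. Apply $u_t$. Tell the search on which side of each of these thresholds the state fell.
>
> Return $(\bar x_N,\bar G)$ plus $\delta$ times the estimate made by the search.

The choice of $u_t$ uses $w_{t+1}$ and no later dither.

**Lemma 1.** Let $G_*$ satisfy Assumption 1, and let $\alpha>0$. Suppose that some search along a loop of length $N$ has error at most $\frac122^{-\alpha N}$. Then $\alpha$ is attainable at $G_*$, with the same $X$ and $U$ for all sufficiently small $\epsilon$.

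*Proof.* Let $r$ be small, let $U$ be the ball of radius $r$ about $G_*$, and let $\epsilon\le r$. Extend the loop periodically. Under the input of Step 2, $y_t=x_t-x_t^\circ$ satisfies
$$y_{t+1}=(A+BF)y_t+(G-G_*)z_t^\circ+BF(\tilde x_t-x_t)+Bv_t .$$
The matrices $A+BF$, $G\in U$, have a common quadratic Lyapunov function. As long as $\|v_t\|\le Cr$, the run is therefore bounded, and $\|z_t-z^\circ_t\|\le Cr$ after a fixed number of periods.

Use $v_t=0$ during those periods. Then start the epochs from $(\tilde x_t,G_*)$, with $\delta=(1+\sqrt n)r$. We show that each epoch multiplies the error bound $\delta$ by $2^{-\alpha N}$.

By induction, $\|\bar G-G_*\|\le Cr$. The minors of $\bar B$ are thus bounded away from zero, so $v_t$ exists and $\|v_t\|\le C\epsilon$. Put $\Delta=(G-\bar G)/\delta$ and $\xi'_t=(x_t-\bar x_t)/\delta$. Then
$$\xi'_{t+1}=\bar A\xi'_t+\Delta z_t ,$$
and Step 3 compares the selected coordinates of $\xi'_{t+1}$ with their levels exactly. The solution of (3) with $\xi_0=\xi_0'$ satisfies $\|\xi_t-\xi_t'\|\le C_Nr$ for $t\le N$, where $C_N$ does not depend on $\delta$ or $r$.

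Choose $r$ so that $C_Nr\le\min\{\tau,\frac122^{-\alpha N}\}$. All answers are then admissible for the search, and the returned estimate has error at most $2^{-\alpha N}\delta$. Taking $\hat G_t=\bar G$ throughout each epoch completes the proof. ∎

### B. Simultaneous Comparisons

The next lemma shows that $r$ simultaneous comparisons are worth at least $\log(r+1)$ bits, provided they are rarely blind to any direction. Its proof uses the Steiner potential of Liu, Paes Leme and Schneider [10].

**Lemma 2.** Let $M$ be a linear map of $\mathbb R^D$, and let $c_1,\dots,c_r$ be linear functionals. Suppose there is $\nu$ such that, for every $p\ne0$, at most $\nu$ times $t\ge0$ satisfy $c_jM^tp=0$ for some $j$. Let $\mathcal T$ be a periodic set of times of density $\theta$, with
$$\theta\log(r+1)>\phi_M(\alpha).$$
Let $p_t=M^tp_0$, where $\|p_0\|\le R$. At each $t\in\mathcal T$, the numbers $c_jp_t$ are compared simultaneously with chosen levels, with tolerance $R2^{-\alpha t}$. The levels can be chosen so that the answers up to time $t$ locate $p_t$ within $C2^{-\alpha t}$, for all $t$.

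*Proof.* Replacing $M$ by $2^\alpha M$, we may take $\alpha=0$. A real Jordan form with small off-diagonal blocks provides an inner product in which $\Lambda:=\Lambda(M)<(r+1)^\theta$. Let $\mathbb B$ be its unit ball. For a compact convex set $K$, put $V(K)=\operatorname{vol}(K+\mathbb B)$. We use two known facts.

(F1) $V(MK)\le\Lambda V(K)$; compare [11]. By the singular value decomposition, it suffices to treat the map $M_s$ that multiplies one coordinate by $s\geq0$. For $s\ge1$, we have $M_sK+\mathbb B\subset M_s(K+\mathbb B)$. For $s\le1$, note that each chord of $M_sK+\mathbb B$ parallel to that axis has a length that is convex in $s\in\mathbb R$. Hence $V(M_sK)$ is convex in $s$. It is also even, so it is at most $V(K)$.

(F2) If a functional $c$ ranges over an interval of length $W$ on a convex body, then a slab $\{a\le c\le a+s\}$ holds at most the fraction $Ds/W$ of its volume. This follows by joining a largest section to the two extreme points.

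We maintain a compact convex set $K_t\ni p_t$, starting from a ball. Put $P_t=MK_{t-1}+\mathbb B$. For $t\notin\mathcal T$, let $K_t=MK_{t-1}$. For $t\in\mathcal T$, choose $\mu_1,\dots,\mu_r$ successively so that the $r+1$ regions
$$\{c_1\ge\mu_1,\dots,c_{j-1}\ge\mu_{j-1},\ c_j\le\mu_j\}\quad(1\le j\le r),\qquad\{c_1\ge\mu_1,\dots,c_r\ge\mu_r\}$$
divide $P_t$ into equal volumes. The answers select one region. Let $K_t$ be the part of $MK_{t-1}$ that satisfies its inequalities relaxed by $R$.

In all cases, $V(K_t)\le\operatorname{vol}P_t\le\Lambda V(K_{t-1})$. Call $t\in\mathcal T$ *wide* if every $c_j$ has a range of length at least $W$ on $P_t$. The set $K_t+\mathbb B\subset P_t$ is covered by the selected region and $r$ slabs of bounded width. At a wide time, (F2) therefore gives
$$V(K_t)\le\kappa\Lambda V(K_{t-1}),\qquad\kappa=\frac1{r+1}+\frac CW .$$
Fix $W$ with $\Lambda\kappa^\theta<1$. Then fix a multiple $L>\nu$ of the period of $\mathcal T$ with $\Lambda^L\kappa^{\theta L-\nu}\le1$.

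The $(\nu+1)$-th smallest of the numbers $\min_j|c_jM^tp|$, $1\le t\le L$, is positive and continuous on the unit sphere. It is therefore at least some $c_0>0$.

Consider $L$ steps that start from a set $K$, and apply this bound to a diameter of $K$. At all but $\nu$ of the steps, every $c_j$ has a range of length at least $c_0\operatorname{diam}K$ on $M^tK+\mathbb B$. If all such steps in $\mathcal T$ are wide, the final value of $V$ is at most $V(K)$. Otherwise, at one of them, $P_t$ lies in $M^tK+\mathbb B$ and in a slab of width $W$ for some $c_j$. By (F1) and (F2), the final value of $V$ is then at most
$$\Lambda^L\,\frac{DW}{c_0\operatorname{diam}K}\,V(K).$$

Thus $V$ can increase over the $L$ steps only if $\operatorname{diam}K\le\Lambda^LDW/c_0$, and then it ends below a fixed constant. So $V(K_t)$ is bounded. Since $K_t+\mathbb B$ contains a cylinder of unit radius and length $\operatorname{diam}K_t$, the diameters are bounded too. ∎

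### C. One Bit per Input

To obtain $m$ bits per step rather than $\log(m+1)$, the comparisons must probe different unknowns. We arrange this through a Sylvester equation, the device that describes steady-state responses in moment matching [12].

We also use a theorem of Schmidt [13]. Consider a linear recurrence sequence that is not identically zero and has nonzero characteristic roots. If no ratio of two distinct roots is a root of unity, then its number of zeros is bounded by a function of its order.

**Theorem 1 (attainable exponents).** Let $G=[A,B]$ satisfy Assumptions 1 and 2. Every $\alpha>0$ with
$$d\alpha+\phi_A(\alpha)<m\qquad\text{and}\qquad\ell\alpha+\phi_A(\alpha)<1\tag{4}$$
is attainable at $G$, for all sufficiently small $\epsilon$.

*Proof.* Choose $\alpha'>\alpha$ that also satisfies (4).

*The trajectory.* The system with state $z_t$ and input $u_{t+1}$ is controllable. By pole placement, there is an $\ell\times\ell$ matrix $S$ whose first $n$ rows form $G$ and whose eigenvalues are distinct real numbers in $(2^{\alpha-\alpha'},1)$. Choose them different from every $|\lambda_j(A)|$. Let $z_0^\circ$ be a cyclic vector of $S$. Then $z_t^\circ=S^tz_0^\circ$ is a bounded trajectory of $G$.

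*The splitting.* Since $S$ and $A$ share no eigenvalue, the map $\Pi\mapsto\Pi S-A\Pi$ is a bijection of $\mathbb R^{n\times\ell}$. Write $\Delta=\Pi S-A\Pi$. The solution of (3) is
$$\xi^i_t=\Pi_iS^tz_0^\circ+s^i_t,\qquad s_{t+1}=As_t,\tag{5}$$
where $\Pi_i$ is row $i$ of $\Pi$ and $s_0=\xi_0-\Pi z_0^\circ$. Apart from the transient $s_t$, each coordinate sees only its own row.

*The schedule.* By (4), there are rational numbers $\theta_i\le1$ with $\sum_i\theta_i\le m$ such that
$$\theta_1>\ell\alpha'+\phi_A(\alpha'),\qquad\theta_i>\ell\alpha'\quad(i\ge2).$$
Let $J$ be a common denominator. Place consecutive integer intervals of lengths $\theta_iJ$ in $[0,mJ)$ and reduce them modulo $J$. This gives periodic sets $\mathcal T_i$ of density $\theta_i$, and each time belongs to at most $m$ of them. We query coordinate $i$ at the times in $\mathcal T_i$ after time $n$. By then $s_t$ lies in the range of $A^n$, on which $A$ is invertible.

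*The first coordinate.* Apply Lemma 2 with $r=1$ to $p_t=(\Pi_1S^t,s_t)$ and the functional $\xi_t^1$. A nonzero initial value gives an output sequence that is not identically zero, because $z_0^\circ$ is cyclic, $(A,e_1^\top)$ is observable and the two spectra are disjoint. By Assumption 2 and the choice of $S$, Schmidt's theorem supplies $\nu$. Also $\phi_S(\alpha')\le\ell\alpha'$. Hence $\Pi_1S^t$ and $s_t$ are located within $C2^{-\alpha't}$.

*The other coordinates.* Before the queries at time $t$, we know $s_t=As_{t-1}$ within $C2^{-\alpha't}$. By (5), a comparison of $\xi_t^i$ is then a comparison of $\Pi_iS^tz_0^\circ$ with tolerance $C2^{-\alpha't}$. Lemma 2, applied in the same way to $p_t=\Pi_iS^t$, locates this row within $C2^{-\alpha't}$.

*Closing the loop.* Stop at time $N-n$, having used the tolerance $\tau=2^{-\alpha'N}$. The eigenvalues of $S$ exceed $2^{\alpha-\alpha'}$. Therefore $\Pi$, $\Delta$ and $\xi_{N-n}$ are known within $C2^{-\alpha''N}$, where $\alpha''>\alpha$ and $C$ do not depend on $N$. Steer $x^\circ$ back to $x_0^\circ$ in $n$ steps, with inputs bounded independently of $N$. By (3), this multiplies the error by at most a constant. For large $N$, Lemma 1 applies. ∎

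The second inequality in (4) fails for every $\alpha$ once $\phi_A(0)\ge1$. Exponential convergence can survive beyond that point.

**Theorem 2 (unstable plants).** Let $G$ satisfy Assumptions 1 and 3. If $\phi_A(0)<\log(m+1)$, then $\mathcal C(G)>0$.

*Proof.* Choose $\alpha>0$ with $\phi_A(\alpha)<\log(m+1)$. While $z_t^\circ=0$, we have $\xi_{t+1}=A\xi_t$. Lemma 2 then applies to the first $m$ coordinates, with $\theta=1$ and $\nu=n-1$. Hence a sufficiently long *pause* at rest, with sufficiently small $\tau$, reduces any bounded uncertainty about $\xi_t$ to a prescribed $\gamma>0$.

By controllability, there is a finite *excursion* from rest to rest whose vectors $z^\circ_t$ span $\mathbb R^\ell$. If it starts at time $t_0$, then $\xi_{t_0+t}=A^t\xi_{t_0}+H_t(\Delta)$, where $H_t$ is linear and
$$H_{t+1}(\Delta)-AH_t(\Delta)=\Delta z_t^\circ .$$
The finitely many numbers $H_t^i(\Delta)$ therefore determine $\Delta$.

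After a pause, an excursion lets us compare any one of these numbers with a chosen level, with tolerance $C\gamma$. Alternate pauses and excursions until each number has been bisected $J$ times, and finish with a pause. This is a search along a loop, and its error is at most $C(2^{-J}+\gamma)$. Make the error at most $1/4$ and apply Lemma 1 with exponent $1/N$. ∎

## IV. Limits on Every Experiment

Throughout this section, $\epsilon$, $X$ and the experiment are fixed but arbitrary. The experiment may see the entire dither sequence in advance. Sets of runs are measured by the product of Lebesgue measure on $(x_0,G)$ and the law of the dither.

### A. Margins and Records

The first lemma shows that an accurate estimate requires many readings close to a threshold.

**Lemma 3.** Restrict $G$ to a bounded set on which $\|B\|\ge b_0>0$. Let $\delta>0$ and $0<\beta<\epsilon$. Consider the runs that are $X$-bounded up to $T$, satisfy $\|\hat G_T-G\|\le\delta$, and have at most $j$ readings of margin at most $\beta$ up to $T$. Their measure is at most $C2^j\delta/\beta$, where $C$ does not depend on $T,j,\delta,\beta$.

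*Proof.* Fix the dither and a ray $\{(sx_0,A,sB):s>0\}$ with $\|B\|=1$. Under equal inputs, the states along the ray are proportional to $s$. Divide the range of $s$ into at most $C/\beta$ intervals of length at most $\beta b_0/X$.

In one interval, arrange the records of the runs under consideration in a tree, one reading at a time. Runs at the same node have received the same inputs, so their current states differ by at most $\beta$. The node thus has at most two children. If it has two, every run through it has margin at most $\beta$ at that reading. Each path therefore branches at most $j$ times, and there are at most $2^j$ records.

Each record fixes $\hat G_T$, and so confines $s$ to an interval of length $2\delta$. The measure along the ray is at most $C2^j\delta/\beta$. Integrate over the bounded set of relevant rays, where the Jacobian is a bounded power of $s$, and then over the dither. ∎

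The second lemma counts records. A *block* consists of the readings at times $t+1,\dots,t+L$. A run enters it at $x_t$ and leaves it at $x_{t+L}$.

**Lemma 4.** Let $G_*$ satisfy Assumption 3, and fix $L$. There are $C,r,\gamma_->0$ and a function $Y\ge1$ of the dither in a block, with $\mathbb EY\le2$, for which the following holds.

Fix the dither. Consider a family of runs with $\|G-G_*\|\le r$ that share their record up to $t_0$ and are $X$-bounded up to $t_0+JL$. Suppose that:

(a) either $k=n$, or all the runs have $G=G_*$ and their states $x_{t_0}$ lie in one translate of a $k$-dimensional $A_*$-invariant subspace;

(b) for each of the $J$ blocks after $t_0$ and each $\gamma\ge\gamma_-$, runs that share their record up to the end of the block and enter it in a ball of radius $\gamma$ leave it in a union of $N$ balls of radius $\gamma$.

Then the number of their records up to $t_0+JL$ is at most
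$$C\,Y_1\cdots Y_J\,\big[6(4nL)^n\max\{N,f_k(m)^L\}\big]^J,\tag{6}$$
where $Y_j$ is the value of $Y$ on block $j$.

*Proof.* There is $\Gamma\ge1$ such that the following two statements hold whenever $\|G-G_*\|\le\gamma/\Gamma$.

(P1) A simulation of $G_*$ that uses the inputs of a run, and starts within $\gamma$ of its state, stays within $\Gamma\gamma$ of the run throughout a block.

(P2) The inputs in a block, together with the state values at $n$ of its readings to within $\gamma/\Gamma$, determine the exit state to within $\gamma$.

The first follows from linearity and boundedness. The second also uses Assumption 3.

*Singular dither.* Call the dither in a block *singular* if some trajectory of $G_*$ with states bounded by $X+1$ has more than $n+mL$ readings of margin at most $\Gamma\gamma_0$ in the block.

The state sequences of $G_*$ over a block form a space of dimension at most $n+mL$. Any $n+mL+1$ of their entries therefore obey a nontrivial linear relation, which the corresponding thresholds must nearly satisfy. Only finitely many threshold indices are relevant, and the dither has a density. So the probability of singular dither tends to $0$ with $\gamma_0$.

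Fix $\gamma_0$ so that this probability is at most $2^{-nL}$ and $\Gamma\gamma_0<\min\{1,\epsilon/2\}$. Set $Y=2^{nL}$ for singular dither, and $Y=1$ otherwise.

*Choice of scale.* Put $\gamma_j=\gamma_0(2\Gamma^2)^{-j}$ for $1\le j\le nL$. Let $\gamma_-=\gamma_{nL}$ and $r=\gamma_-/\Gamma$. At scale $\gamma$, call a block of a run:

- *tight* if its $n$-th smallest margin is at most $\gamma/\Gamma$;
- *loose* if that margin exceeds $2\Gamma\gamma$;
- *intermediate* otherwise.

The intervals $(\gamma_j/\Gamma,2\Gamma\gamma_j]$ are disjoint. Each run therefore has a scale $\gamma=\gamma_j$ with at most $J/(nL)$ intermediate blocks. Classify the runs by such a scale and by the types of their blocks. There are at most $nL\,3^J$ classes, and we fix one.

*Records in a block.* We divide the class into groups. The runs in a group share their record so far, and their current states lie in one ball of radius $\gamma$. At time $t_0$, at most $C$ groups are needed.

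For one group, simulate $G_*$ from the center of its ball and reveal the record step by step. The record already revealed determines the inputs, and hence the next simulated state. Call a reading *ambiguous* if its simulated value is within $\Gamma\gamma$ of a threshold. By (P1), all other readings are determined. An ambiguous reading has true margin at most $2\Gamma\gamma$, and is decided by a single hyperplane.

A step with $a$ ambiguous readings has at most $f_k(a)\le2^a$ outcomes. Indeed, by (a) the states lie in a $k$-dimensional affine space, which $a$ hyperplanes divide into at most $f_k(a)$ parts. The number of leaves of a tree is at most the largest product of branching bounds along a path. Hence the group produces at most $2^{nL}$ records in any block, and at most $2^n$ in a loose block.

If the dither is not singular, the numbers $a_t$ along each path sum to at most $n+mL$. The sequence $f_k(a)$ is log-concave in $a$, because $2^{-a}f_k(a)$ is the tail of a negative binomial law, which is log-concave. Thus
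$$f_k(a)\le f_k(m)\,g^{a-m},\qquad g=f_k(m+1)/f_k(m)\in[1,2].$$
Multiplying along a path gives at most $2^nf_k(m)^L$ records. For arbitrary dither, the bound is $Y2^nf_k(m)^L$.

*New groups.* By (b), each record yields at most $N$ groups at the end of the block. In a tight block it yields at most $(2nL)^n$ groups: specify $n$ readings of margin at most $\gamma/\Gamma$, specify the nearer end of each quantization bin, and use (P2).

The number of groups is therefore multiplied by at most $2^nN$ in a loose block, $Y(4nL)^nf_k(m)^L$ in a tight block, and $2^{nL}N$ in an intermediate block. The factors $2^{nL}$ of the intermediate blocks contribute at most $2^J$ in total. Summing over the classes gives (6). ∎

### B. The Largest Exponent

**Theorem 3 (at most $m$ bits per step).** Almost every $X$-bounded run satisfies
$$\liminf_{t\to\infty}-\tfrac1t\log\|\hat G_t-G\|\le\alpha^\star(A).$$

*Proof.* Fix $G_*$ satisfying Assumption 3 with $B_*\neq0$, and rationals $\alpha>\alpha'>\alpha^\star(A_*)$. For a neighborhood $U$ of $G_*$, let $\mathcal E$ be the set of $X$-bounded runs with $G\in U$ and $\|\hat G_t-G\|\le2^{-\alpha t}$ for all large $t$. By Remark 1 and a countable covering, it suffices to find $U$ for which $\mathcal E$ is null.

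Put $h=\max\{m,\phi_{A_*}(0)\}$. The definition of $\alpha^\star$ gives $\Phi_{A_*}(\alpha')>h$. Choose $\eta>0$ and a small $U$ so that $\Phi_A(\alpha')\ge h+2\eta$ on $U$. Put $\theta=(\alpha-\alpha')/2$.

*There are few records.* Use Lemma 4 with $k=n$, so that $f_k(m)=2^m$. Given $L$, shrink $U$ until it lies within $r$ of $G_*$ and replacing $G$ by $G_*$ during a block moves the exit state by at most $\gamma_-$. Covering an ellipsoid by balls gives (b) with $N=C_n\Lambda(A_*^L)$, where $C_n$ depends only on $n$. Since $N^{1/L}\to2^{\phi_{A_*}(0)}$, we can fix $L\ge2n/\theta$ so large that (6) gives
$$\mathbb E\big[\text{number of records of runs with }G\in U\text{ that are }X\text{-bounded up to }t\big]\le C2^{(h+\eta)t}.\tag{7}$$
Shrink $U$ once more, so that the independence in Assumption 3 holds uniformly on $U$ for powers up to $L$.

*Success requires small margins.* Apply Lemma 3 with $\delta=2^{-\alpha T}$, $\beta=2^{-\alpha'T}$ and $j=\lfloor\theta T\rfloor$. The resulting bound $C2^{-\theta T}$ is summable. By the Borel–Cantelli lemma, almost every run in $\mathcal E$ has, for all large $T$, more than $\theta T$ readings of margin at most $2^{-\alpha'T}$ up to time $T$.

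Time $0$ and the blocks with fewer than $n$ such readings account for at most $\theta T/2+2n$ of them. So the number of blocks with at least $n$ such readings tends to infinity, and all these blocks end by time $T+L$.

Consequently, almost every run in $\mathcal E$ belongs to $\mathcal E_t$ for infinitely many multiples $t$ of $L$. Here $\mathcal E_t$ consists of the runs with $G\in U$ that:

- are $X$-bounded up to $t$;
- satisfy $\|\hat G_t-G\|\le2^{-\alpha't}$;
- have $n$ readings of margin at most $2^{-\alpha'(t-L)}$ in the block ending at $t$.

*Such runs have small measure.* Fix the dither, the record up to $t$, the $n$ readings and the nearer ends of their bins. The inputs and $\hat G_t$ are then fixed, so $G$ lies in a set of volume at most $C2^{-d\alpha't}$. For each such $G$, the $n$ readings confine $x_t$, and hence $A^tx_0$, to a ball of radius $C2^{-\alpha't}$. Since $\|x_0\|\le X$, the possible $x_0$ have volume at most
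$$C/\Lambda(2^{\alpha't}A^t)\le C2^{-\phi_A(\alpha')t}.$$
Together with (7), this bounds the measure of $\mathcal E_t$ by $C2^{-\eta t}$. A second application of the Borel–Cantelli lemma shows that $\mathcal E$ is null. ∎

### C. A Barrier for Unstable Plants

Along a $k$-dimensional subspace, $m$ comparisons have at most $f_k(m)$ outcomes. If the plant expands volume there by a larger factor, exponential convergence is lost altogether.

**Theorem 4 (the $1/t$ barrier).** Consider the plants for which $A$ has an invariant subspace $E$, of some dimension $k\ge1$, such that all eigenvalues of $A|_E$ have modulus greater than $1$ and
$$|\det(A|_E)|>f_k(m).\tag{8}$$
Almost every $X$-bounded run of these plants satisfies $\limsup_{t\to\infty}t\|\hat G_t-G\|>0$.

*Proof.* Fix such a $G$ satisfying Assumption 3, and put $\Theta=|\det(A|_E)|$. We first prove that, for all $t$, $i$ and $\beta>0$,
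$$\operatorname{meas}\{(x_0,w):\text{the run is }X\text{-bounded up to }t,\ (t,i)\text{ has margin}\le\beta\}\le C(G)\,\beta.\tag{9}$$
The argument is in the spirit of growth lemmas for piecewise expanding maps.

*Cells.* Restrict $x_0$ to one translate of $E$ and fix the dither. For each record up to $t$, the states $x_t$ of the runs that produce it and are $X$-bounded up to $t$ form a *cell*. Since the record fixes the inputs, a cell is a convex subset of a translate of $E$. Its $k$-dimensional volume is $\Theta^t$ times that of its set of initial states. The cells thus have total volume at most $C\Theta^t$. Let $n_t$ be the number of nonempty cells. We claim that $\mathbb En_t\le C\Theta^t$.

*Thin cells.* Call a cell *thin* if it lies within distance $\tau$ of a translate of a $(k-1)$-dimensional subspace of $E$. Apply Lemma 4 to the runs that continue from a thin cell for $J$ blocks.

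Suppose that $\|A\|^{(J+1)L}\tau\le\gamma_-$. Runs with a common record that enter a block in a ball of radius $\gamma\ge\gamma_-$ then leave it within distance $\gamma$ of a $(k-1)$-dimensional ellipsoid. Its semi-axes are at most $\gamma\sigma_j(A^L|_E)$, $j<k$. Thus (b) holds with
$$N=C_n\prod_{j<k}\max\{1,\sigma_j(A^L|_E)\}.$$
The limit of $N^{1/L}$ is less than $\Theta$, because the omitted eigenvalue has modulus greater than $1$. By (8), we can fix $L$ with
$$6(4nL)^n\max\{N,f_k(m)^L\}\le\Theta^L/4 .$$
Next fix $J$ with $C2^{-J}\le1/2$, where $C$ is the constant in (6). Finally fix $\tau>0$ as above.

After $JL$ steps, each thin cell has at most $Z\Theta^{JL}$ successors, where $Z=C4^{-J}Y_1\cdots Y_J$. The variable $Z$ depends only on the dither in those steps, and $\mathbb EZ\le1/2$.

*Other cells.* A cell that is not thin contains a simplex of volume at least $\tau^k/k!$, obtained by choosing each vertex at distance at least $\tau$ from the affine span of the previous ones. There are therefore at most $C\Theta^t$ such cells. By boundedness, each has at most $C$ successors after $JL$ steps.

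The numbers $a_j=n_{jJL}\Theta^{-jJL}$ consequently satisfy
$$a_{j+1}\le Z_ja_j+C,\qquad a_0\le C,$$
with independent $Z_j$. Iterating this inequality before taking expectations gives $\mathbb Ea_j\le2C$. Since $n_{t+1}\le Cn_t$, the claim follows.

*Margins.* By Assumption 3, no coordinate vanishes identically on $E$. The part of a cell where reading $(t,i)$ has margin at most $\beta$ therefore has volume at most $C\beta$. The corresponding initial states have volume at most $C\beta\Theta^{-t}$. Summing over the cells, taking expectations and integrating over the translates of $E$ proves (9).

*Conclusion.* The least constant $C(G)$ in (9) is measurable in $G$. We may therefore restrict $G$ to a bounded set on which $C(G)$ is bounded and $\|B\|$ is bounded below.

Given $a>0$, use Lemma 3 with $j=0$, $\delta=a/T$ and $\beta=\sqrt a/T$, and sum (9) over the readings up to $T$. For large $T$, the $X$-bounded runs with $\|\hat G_T-G\|\le a/T$ have measure at most $C\sqrt a$. By Fatou's lemma, the same bound holds for the $X$-bounded runs with $t\|\hat G_t-G\|\to0$. Let $a\to0$. ∎

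*Remark 2.* If the inputs never use future dither, then $x_t$ is independent of $w_t$, and (9) holds for every plant. The conclusion of Theorem 4 then holds without any condition on $A$. The one-step preview in Algorithm 1 is therefore necessary for exponential convergence.

## V. Identification Capacity and MPC Performance

**Corollary 1 (capacity).** Every plant satisfies $\mathcal C(G)\le\alpha^\star(A)$. Under Assumptions 1 and 2, equality holds whenever
$$(n-1)(n+m)\,\alpha^\star(A)\ge m-1.\tag{10}$$
Condition (10) holds in each of the following cases:

1. The spectral radius of $A$ is at most $1$, and $m(n+m)\le n(n+1)$. The latter includes all $m\le0.6n$.
2. The spectral radius of $A$ is at most $2^{-m/d}$. Here $\alpha^\star(A)=m/(n(n+m))$.

*Proof.* The upper bound follows from Theorem 3 and the continuity of $\alpha^\star$. Under (10), we have $\alpha^\star>0$ and
$$\ell\alpha^\star+\phi_A(\alpha^\star)=m-(n-1)\ell\alpha^\star\le1 .$$
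Every $\alpha\in(0,\alpha^\star)$ then satisfies (4), and Theorem 1 gives equality.

In case 1, $\phi_A(\alpha)\le n\alpha$, so $\alpha^\star\ge m/(n(\ell+1))$. This value satisfies (10) exactly when $m(n+m)\le n(n+1)$. In case 2, $\phi_A(m/d)=0$, and (10) reduces to $m\le n$. ∎

**Corollary 2 (one unstable pole).** Let $G$ satisfy Assumptions 1 and 3. Suppose that $A$ has exactly one eigenvalue $\lambda$ outside the unit circle, counted with multiplicity. Then
$$\mathcal C(G)>0\iff|\lambda|<m+1 .$$

*Proof.* Sufficiency is Theorem 2. If $|\lambda|\ge m+1$, every neighborhood of $G$ contains an open set of plants with a real eigenvalue of modulus greater than $m+1=f_1(m)$. Theorem 4 applies to them. ∎

*Remark 3.* For $m+1\le|\lambda|<2^m$, the capacity is zero although $\alpha^\star(A)>0$. The equality in Corollary 1 therefore cannot hold for all generic plants.

We now return to the controller of [1], which regulates the plant to the origin from exact state measurements once the model has been identified.

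**Corollary 3 (MPC cost).** Let $\alpha$ be attainable at a controllable $G$, and stop the corresponding experiment at time $T$. Run unconstrained MPC on the model $\hat G_T$, with any horizon and weights $Q,R\succ0$. Take the stabilizing Riccati solution of that model as the terminal weight. For all large $T$, the true state converges to zero exponentially. From an initial state $x$, the infinite-horizon cost exceeds the optimum by at most $C4^{-\alpha T}\|x\|^2$.

*Proof.* This is the usual certainty-equivalence argument [14]. With the stated terminal weight, the MPC law is the LQR feedback $K(\hat G_T)$. The map $K$ is smooth near $G$, so $\tilde K=K(\hat G_T)-K(G)$ is $O(2^{-\alpha T})$. The closed loop is therefore uniformly exponentially stable for large $T$. Let $P$ be the Riccati solution of $G$. Completing the square shows that the excess cost is $\sum_tx_t^\top\tilde K^\top(R+B^\top PB)\tilde Kx_t$. ∎

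## VI. Numerical Examples

We evaluate the capacity for the two-input plants whose matrices are printed in [1, Sec. V]. The values come from Corollary 1, and no simulation is involved.

### A. DC Motor with Load

Here $n=3$, $d=15$, and the eigenvalues are $1$, $0.135$ and $0$. The plant is controllable, the position coordinate observes it, and the three minors of $B$ are nonzero. Since $m(n+m)=10\le12$, case 1 of Corollary 1 applies. Only the eigenvalue $1$ contributes to (2), so $16\alpha^\star=2$ and
$$\mathcal C(G)=1/8 .$$
The best asymptotic cost of halving the model error is eight steps. Sufficiently long words approach this figure, and no word length improves on it.

### B. Boeing 747 Flight Control

Here $n=4$, $d=24$, and the eigenvalues are approximately $0.9926e^{\pm0.070\mathrm i}$ and $0.684e^{\pm0.882\mathrm i}$. The plant is controllable, the first coordinate observes it, and the six minors of $B$ are nonzero.

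A ratio of two eigenvalues has degree at most $12$ over $\mathbb Q$. The moduli and arguments above exclude the finitely many roots of unity of such degree, so Assumption 2 holds. Since $m(n+m)=12\le20$, case 1 applies again. Only the slower pair contributes to (2), and
$$\mathcal C(G)=\frac{2-2\log|\lambda_1|}{26}\approx0.078 ,$$
or about thirteen steps for each halving of the error.

## VII. Conclusions

For the generic plants of Corollary 1, feedback through a fixed dithered quantizer with long enough words gains almost one bit per input and per step, and no word length gives more. With a single unstable pole, the inputs act together as an $(m+1)$-way comparison, and exponential identification ends at $|\lambda|=m+1$.

The capacity when (10) fails is not determined in general, and neither is the exact threshold for several unstable poles. We have not estimated the word length needed to come within a given distance of the capacity. The constructions also rely on noise-free dynamics and exact actuation.
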